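# The Private Line Edge Capacity Inequalities by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brockmüller, Günlük and Wolsey derived valid inequalities for the capacity constraint of a single edge, on which unsplittable nonnegative integer demands are served by batches of $m$ units and by single units. Their main inequalities concern the model in which at most $m$ single units are selected through 0-1 variables. We give a short, self-contained proof of these inequalities. Certain residue classes modulo $m$ are marked, the two sides of the capacity constraint are laid out as intervals, and the marks on each side are counted. Two choices of the marked classes give the two families. The proof uses no rounding theorem and no case distinction on the feasible point.

## 1 Introduction

This note concerns the capacity constraint of one edge in a private line network. Each demand either crosses the edge in full or avoids it, and capacity is leased in batches of $m$ units and in single units. As the price of single units is nonlinear, their number is chosen through 0-1 variables, at most one of which equals one. The main theoretical result of Brockmüller, Günlük and Wolsey [5] is the validity of two families of inequalities for this model (their Proposition 2). It rests on a companion family for the model without the 0-1 capacity variables (their Proposition 1). We prove both results in full.

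Single edge models have a considerable literature. Magnanti, Mirchandani and Vachani [9] introduced the residual capacity inequalities for splittable demands. For unsplittable demands, the $c$-strong inequalities of [4] were extended by Atamtürk and Rajan [3] and by van Hoesel et al. [11]. More recently, Chen et al. [6] have treated exact separation, and Greening, Dey and Erera [8] have studied a model with 0-1 capacity selection. Atamtürk and Günlük [2] survey the area.

The proof in [5] uses mixed integer rounding (MIR), following an observation of H. Marchand that shortened the arguments of [4]. The MIR inequality [10] gives the companion family, a second application gives an auxiliary inequality, and each main family then needs its own case analysis.

The shortest route we know with existing tools is somewhat more direct. One proves the basic two-variable MIR inequality and extends it to a general row by sorting the coefficients according to their fractional parts, as in [2, Section 2.3]. Alternatively, one verifies that the MIR function is subadditive and argues as in [7], [10]. Either method gives the first main family. The second is obtained by relaxing the capacity constraint to a different row and rounding again. Below, a single count replaces all of these steps, including the proof of the rounding theorem.

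Section 2 defines the edge sets. Section 3 contains the count, the resulting inequalities and an example. In Section 4 the same marking gives the rounding step for cut-set inequalities.

## 2 The Edge Sets

The data are a finite set $Q$, demands $d_q\in Z_+$ for $q\in Q$, an integer batch size $m\ge 1$, and an integer $\kappa$ with $0\le\kappa\le m$. The variables are:

- $\omega_q=1$ if demand $q$ uses the edge,
- $y$, the number of batches,
- $x$, the number of single units,
- $z_k=1$ if exactly $k$ single units are leased.

The two sets studied in [5] are

$$Y=\Big\{(\omega,x,y)\in\{0,1\}^{Q}\times Z_+\times Z_+ :\ \sum_{q\in Q}d_q\omega_q\le x+my\Big\},$$

$$X=\Big\{(\omega,x,y,z)\in Y\times\{0,1\}^{\kappa}:\ x=\sum_{k=1}^{\kappa}kz_k,\ \ \sum_{k=1}^{\kappa}z_k\le 1\Big\}.$$

We keep the notation of that paper. For $S\subseteq Q$, let $d_S=\sum_{q\in S}d_q$, and define the integers $\eta_S$ and $r_S$ by

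$$d_S=m(\eta_S-1)+r_S,\qquad 1\le r_S\le m.$$

When $S=\{q\}$ these are written $\eta_q$ and $r_q$. Finally, $c_S=\sum_{q\in S}\eta_q-\eta_S$ and $u^+=\max\{u,0\}$.

## 3 The Edge Capacity Inequalities

### 3.1 The Count

Fix $S\subseteq Q$ and a set $T\subseteq\{1,\dots,r_S\}$, and let $t=|T|$. Call a positive integer a *mark* if it is congruent modulo $m$ to an element of $T$. Let $N(x)$ be the number of marks among $1,\dots,x$. An *interval of length* $\ell$ is a set of $\ell$ consecutive positive integers. Put

$$a_q=t\eta_q-(t-r_q)^+,\qquad b_q=t(\eta_q-1)+(t+r_q-m)^+ .$$

**Proposition 1** *Every point of $Y$ satisfies*

$$N(x)+ty+\Big[tc_S-\sum_{q\in S}(t-r_q)^+\Big]\ \ge\ \sum_{q\in S}a_q\omega_q+\sum_{q\in Q\setminus S}b_q\omega_q. \tag{1}$$

**Proof.** An interval of length $m$ contains $t$ marks and $m-t$ other integers. An interval of length $d_q>0$ consists of $\eta_q-1$ such intervals and $r_q\le m$ further integers. Of these further integers, at most $\min\{t,r_q\}=t-(t-r_q)^+$ and at least $(r_q-(m-t))^+$ are marks. So *every interval of length $d_q$ contains at least $b_q$ and at most $a_q$ marks.* (If $d_q=0$, then $a_q=b_q=0$.)

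Write the capacity constraint as

$$x+my+\sum_{q\in S}d_q(1-\omega_q)\ \ge\ d_S+\sum_{q\in Q\setminus S}d_q\omega_q. \tag{2}$$

For each side, place intervals whose lengths are its terms end to end, starting at 1 and in the order written. The intervals of the left side cover those of the right side, so they contain at least as many marks. The first interval on the left contains $N(x)$ marks. The first on the right contains $t\eta_S$, because $T\subseteq\{1,\dots,r_S\}$. Using the upper bounds on the left and the lower bounds on the right gives

$$N(x)+ty+\sum_{q\in S}a_q(1-\omega_q)\ \ge\ t\eta_S+\sum_{q\in Q\setminus S}b_q\omega_q .$$

This is (1), since the bracket in (1) equals $\sum_{q\in S}a_q-t\eta_S$. ∎

### 3.2 Valid Inequalities

It remains to choose $T$. For $T=\{1,\dots,r_S\}$, the right side of (1) is

$$R_S(\omega)=\sum_{q\in S}\big[r_S\eta_q-(r_S-r_q)^+\big]\omega_q+\sum_{q\in Q\setminus S}\big[r_S(\eta_q-1)+(r_S+r_q-m)^+\big]\omega_q .$$

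The next statement comprises Propositions 1 and 2 of [5]. The assumption made there, that $m$ does not divide $d_S$, is not needed.

**Proposition 2** *For every $S\subseteq Q$, the inequality*

$$x+r_Sy+\Big[r_Sc_S-\sum_{q\in S}(r_S-r_q)^+\Big]\ \ge\ R_S(\omega) \tag{3}$$

*holds on $Y$, and the inequalities*

$$\sum_{k<r_S}kz_k+r_S\sum_{k\ge r_S}z_k+r_Sy+\Big[r_Sc_S-\sum_{q\in S}(r_S-r_q)^+\Big]\ \ge\ R_S(\omega), \tag{4}$$

$$\sum_{k\ge r_S}z_k+y+c_S\ \ge\ \sum_{q\in S}\eta_q\omega_q+\sum_{q\in Q\setminus S}(\eta_q-1)\omega_q \tag{5}$$

*hold on $X$.*

**Proof.** On $X$ at most one $z_k$ equals one, so $N(x)=\sum_kN(k)z_k$, where $k\le\kappa\le m$.

Take $T=\{1,\dots,r_S\}$. Since $N(x)\le x$, (1) gives (3). Since $N(k)=\min\{k,r_S\}$ for $k\le m$, (1) also gives (4).

Take $T=\{r_S\}$. Then $t=1$, $(t-r_q)^+=0$, $a_q=\eta_q$ and $b_q\ge\eta_q-1$. For $k\le m$, $N(k)$ is 1 if $k\ge r_S$ and 0 otherwise. So (1) gives (5). ∎

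This completes the proof of the main result. The two auxiliary inequalities of [5] were not used, but they follow as well.

**Corollary.** *For every $S\subseteq Q$, all points of $Y$ satisfy*

$$x+r_S(y+c_S)\ \ge\ \sum_{q\in S}r_S\eta_q\omega_q+\sum_{q\in Q\setminus S}\big[r_S(\eta_q-1)+(r_S+r_q-m)^+\big]\omega_q, \tag{6}$$

*and all points of $Y$ with $x\le m$ satisfy*

$$y+c_S+1\ \ge\ \sum_{q\in S}\eta_q\omega_q+\sum_{q\in Q\setminus S}(\eta_q-1)\omega_q. \tag{7}$$

**Proof.** For (6), add $\sum_{q\in S}(r_S-r_q)^+\ge\sum_{q\in S}(r_S-r_q)^+\omega_q$ to (3). For (7), use (1) with $T=\{r_S\}$, for which $x\le m$ implies $N(x)\le1$. ∎

In [5], inequality (7) is stated for all of $Y$, although the proof given there assumes $x\le m$. Some bound on $x$ is necessary. With $Q=S=\{1\}$, $d_1=11$ and $m=10$, the point $(\omega_1,x,y)=(1,11,0)$ lies in $Y$ and violates (7). The bound holds throughout $X$, so the main result is unaffected.

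**Example.** Let $m=5$, $(d_1,d_2,d_3)=(7,6,4)$ and $S=\{1,2\}$. Then $d_S=13$, $\eta_S=3$, $r_S=3$ and $c_S=1$. Inequalities (4) and (5) read

$$z_1+2z_2+3\sum_{k\ge3}z_k+3y\ \ge\ 5\omega_1+4\omega_2+2\omega_3,$$

$$\sum_{k\ge3}z_k+y+1\ \ge\ 2\omega_1+2\omega_2 .$$

At the feasible point with $\omega=(1,0,1)$, $x=1$ and $y=2$, constraint (2) is $1+10+6\ge13+4$. With $T=\{1,2,3\}$ and the marks drawn as filled circles, its two sides are

$$\underbrace{\bullet}_{x}\ \ \underbrace{\bullet\bullet\circ\circ\bullet\bullet\bullet\circ\circ\,\bullet}_{my}\ \ \underbrace{\bullet\bullet\circ\circ\bullet\,\bullet}_{d_2}$$

$$\underbrace{\bullet\bullet\bullet\circ\circ\bullet\bullet\bullet\circ\circ\bullet\bullet\bullet}_{d_S}\ \ \underbrace{\circ\circ\bullet\,\bullet}_{d_3}$$

The count is $1+6+4\ge9+2$. The bounds $a_2=4$ and $b_3=2$ are both attained, and (4) is tight at this point. ∎

## 4 Cut-set Inequalities

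The inequalities in Section 4 of [5] are obtained by applying MIR to cut constraints whose coefficients are at most $m$. That rounding step is also a count.

**Proposition 3** *Let $D=m(\eta-1)+r$, where $\eta\ge0$ and $1\le r\le m$ are integers. Let $p_1,\dots,p_n\in\{0,\dots,m\}$. If $v\in Z_+^n$ satisfies $\sum_jp_jv_j\ge D$, then*

$$\sum_j\min\{p_j,r\}\,v_j\ \ge\ r\eta .$$

**Proof.** Mark the residues $1,\dots,r$. Starting at 1, place end to end $v_j$ intervals of length $p_j$ for each $j$. Together they cover the $r\eta$ marks among $1,\dots,D$, and an interval of length $p_j\le m$ contains at most $\min\{p_j,r\}$ marks. ∎

## 5 Conclusion

For nonnegative integer demands and $\kappa\le m$, the two main families of [5] come from one count. Marking the first $r_S$ positions of every batch gives (4), and marking only position $r_S$ gives (5). The count also explains the coefficients. A demand in $S$ receives an upper bound on the number of marks it can cover, and a demand outside $S$ receives a lower bound. The single units are placed first, so their marks are counted exactly, and this gives the coefficients of the variables $z_k$.

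**Acknowledgement** The model, the notation and inequalities (3)–(7) are due to Brockmüller, Günlük and Wolsey [5]. Complementing the variables of $S$, as in (2), is the standard first step, used both there and in [2]. For $T=\{1,\dots,r_S\}$, the function $N$ is the familiar MIR function, and our upper bound on the marks in an interval expresses its known subadditivity [7], [10]. Counting the cells of a periodic colouring is a classical device in tiling problems; see [1]. What this note contributes is the use of that device to prove the edge capacity inequalities directly and together, which we have not seen elsewhere.
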